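\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}

\title{Approximation Schemes for Learning Weighted Automata, Context-Free Grammars and Tensor Networks from Raw Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give approximation schemes for maximum likelihood learning against three families of models: weighted finite automata~(WFA), probabilistic context-free grammars~(PCFG), and probabilistic circuits or tensor networks of unknown structure. The learner sees only independent strings drawn from an arbitrary distribution. It has no parse trees and makes no queries, and no rank or singular value condition is assumed.
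We first show that, for every fixed $\eps>0$, a polynomial time algorithm returns a PCFG whose cross-entropy is at most $1+\eps$ times that of the best PCFG with $n$ nonterminals, plus $\eps$. The same holds against the best WFA with $n$ states and real weights. For strings of length at most $T$ over $d$ letters, the running time is $d\,(nT\log d/\eps)^{O(1/\eps)}$.
We then consider models in which even the grouping of the variables is hidden and may change from one sample to the next. In quasi-polynomial time, we learn a distribution that is within $\eps$ nats per variable of every probabilistic circuit and every tree tensor network of polynomial size.
Lastly, we prove that both exponents are optimal, up to constant factors, for statistical query algorithms.
\end{abstract}

\section{Introduction}

Sentences, biological sequences and images are commonly modeled with hidden states arranged along a chain or a tree. Hidden Markov models~(HMM) and weighted finite automata~(WFA) use a chain. Tree tensor networks use one fixed tree. Probabilistic context-free grammars~(PCFG) and probabilistic circuits~\cite{poon} draw a new tree for every sample. These models are usually trained and compared by their cross-entropy on the data. The standard training procedures, such as the inside-outside algorithm~\cite{baker}, are local searches and may stop far from the optimum.

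Spectral learning offers guarantees where local search does not~\cite{hkz,balle}. Li, Precup and Rabusseau~\cite{lpr} related it to the tensor train decomposition and extended it to linear second-order recurrent networks. They closed by asking for guarantees with imperfect data, and for connections with tree-structured models. The spectral approach meets two obstacles there. Its guarantees require the data to come from a model of the class, with a Hankel matrix that is well conditioned on a known basis. It also needs the tree to be known. When parse trees are hidden, the observed moments mix many different factorizations, and they have been separated only for restricted grammars~\cite{hkl}.

This leaves a basic question open. \emph{Given only raw samples from an arbitrary source, can an efficient algorithm match the cross-entropy of the best automaton, grammar or tensor network of a given size?} Matching it up to a small additive constant is as hard as learning parities with noise, already for automata~\cite{kmrrss}. The natural goal is therefore an approximation scheme.

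In this work we show that such schemes exist. For grammars and automata, we prove that every string can be cut into nested phrases, each with at most one gap, which are probable enough to be seen in a sample of polynomial size. Ignoring the hidden states at the cuts, and not knowing where the cuts are, costs only an $\eps$ fraction of the information in the string. A grammar whose rules are obtained by counting phrases is then nearly optimal.

For circuits and tensor networks of unknown structure, counting is not enough. The pieces are now arbitrary sets of positions. Naming such a set can cost more than writing down its content, and choosing the best pieces for a given sample is an exact cover problem. We avoid both difficulties with a boosting procedure. It builds one autoregressive model that competes with all partitions at once and never computes any of them.

\paragraph{Summary of contributions.}
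We give a \emph{polynomial time approximation scheme for learning PCFG and WFA from unparsed strings}~(Theorem~\ref{thm:ptas}). It applies to every data distribution and to ambiguous grammars, and it outputs a PCFG. We give a \emph{quasi-polynomial time scheme for all probabilistic circuits and tree tensor networks, with no knowledge of their structure}~(Theorem~\ref{thm:boost} and Corollary~\ref{cor:circuits}). To our knowledge, these are the first subexponential time guarantees from samples alone for unrestricted PCFG and for unrestricted probabilistic circuits. We also prove \emph{matching statistical query lower bounds}~(Theorem~\ref{thm:lower}). In both schemes the learned model is larger than the models it competes with, and their parameters and parse trees are not recovered.

\paragraph{Related work.}
The closest result is due to Sharan, Kakade, Liang and Valiant~\cite{sklv}. They show that a window of $O(\log n/\eps)$ symbols predicts an HMM with $n$ states to within $\eps$ per symbol, and they give matching conditional lower bounds. Their argument needs the mutual information between past and future to be small. This fails for grammars: the two halves of a random palindrome determine each other. Theorem~\ref{thm:ptas} also differs from their result for automata, since its error is relative and the data need not come from the model.

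Earlier provable algorithms for PCFG use parse trees~\cite{cohen} or queries on trees~\cite{fisman}, or they restrict the grammar~\cite{hkl,clark}. Grammars of uniform depth are studied in~\cite{parley}. For probabilistic circuits, statistical guarantees are known when the structure is given~\cite{aden,leland}. Structure learning with guarantees is classical for graphical models without hidden variables~\cite{chow,nb}. If the learner may ask for continuations of chosen prefixes, every low rank distribution can be learned in total variation~\cite{kkmz,lm}.

Several of our tools have well known origins. Comparing a phrase dictionary with a finite-state source goes back to Ziv and Lempel~\cite{lz}. Lemma~\ref{lem:cut} is a form of tree clustering~\cite{fred}, and subcircuits with one hole come from the depth reduction of arithmetic circuits~\cite{vsbr}. The update in Lemma~\ref{lem:update} is the rule for combining specialists of Freund, Schapire, Singer and Warmuth~\cite{fssw}, applied to one specialist at a time. Improving an autoregressive model until no test rejects it is the strategy of~\cite{agk}. The lower bounds follow the Fourier method of~\cite{blum}.

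\section{Preliminaries}

This section fixes the notation and defines the models and the learning problem. We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. The alphabet $\Sigma$ has $d\geq2$ letters and $\lambda$ is the empty string. The restriction of a string $x$ to a set of positions $S$ is $x_S$. A \emph{model} is a nonnegative function of total mass at most one.

\subsection{Weighted Automata and Tensor Networks}

A WFA with $n$ states computes $h(x_1\cdots x_k)=\boldsymbol\alpha^\top\A^{x_1}\cdots\A^{x_k}\boldsymbol\omega$, where $\boldsymbol\alpha,\boldsymbol\omega\in\R^n$ and $\A^\sigma\in\R^{n\times n}$. We consider WFA for which $h$ is a model on $\Sigma^*$. The weights themselves may be negative.

A model $h$ on $\Sigma^T$ is a \emph{tree tensor network of rank $n$} if there is a rooted binary tree, whose leaves are the $T$ positions in any order, with the following property. For the set $S$ of leaves below any node, the matrix $h(x_S,x_{[T]\setminus S})$ has rank at most $n$. Tensor trains in an arbitrary variable order are a special case.

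\subsection{Grammars and Probabilistic Circuits}

The PCFG we compete with are in Chomsky normal form. They have $n$ nonterminals and rules $A\to BC$ and $A\to\sigma$, whose probabilities sum to one for each $A$. The weight of a derivation is the product of the probabilities of its rules, and $h(x)$ is the total weight of the derivations of $x$ from the start symbol. We view a derivation as a binary tree whose leaves carry the rules $A\to\sigma$.

A \emph{probabilistic circuit}, or sum-product network, is a directed acyclic graph in which every node $\nu$ computes a distribution $h_\nu$ on a nonempty set of positions $S_\nu$, its \emph{scope}. A leaf computes any distribution on one position. A sum node computes a convex combination of children that share its scope. A product node multiplies two children whose scopes partition its own. The root has scope $[T]$. The size $s$ is the number of nodes, so $s\geq T$.

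\subsection{The Learning Problem}

The learner receives independent samples from an unknown distribution $p$. The loss of a model $q$ is its cross-entropy
\[
L(q)=\E_{x\sim p}\ln\frac1{q(x)} .
\]
Every model satisfies $L(q)\geq L(p)\geq0$. The goal is to find $q$ with $L(q)$ close to $L(h)$ for the best $h$ in a given class. We assume nothing about $p$ except that its strings are nonempty and have length at most $T$~(exactly $T$ in Section~\ref{sec:unknown}).

\section{Cutting Trees and Low Rank Tensors}

In this section, we prove the two lemmas that let us break a model into small independent pieces. The first handles hidden trees and the second handles negative weights.

\subsection{Fragments of a Tree}

Let $t$ be a rooted tree in which every node has zero or two children, and let $t_z$ be the subtree rooted at $z$. A \emph{fragment} is either a subtree $t_z$ or a \emph{context} $t_z\setminus t_y$, where the \emph{hole} $y$ is a proper descendant of $z$. Given a set of nodes $Z$, the \emph{pieces} are the connected components of $t\setminus Z$ together with the leaves of $t$ that lie in $Z$. A node of $Z$ is a \emph{fork} if it has two children and both of their subtrees meet $Z$.

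\begin{lemma}\label{lem:cut}
Let each fragment of $t$ be declared small or large in an arbitrary way. There is a set $Z$ of $r\geq0$ nodes such that:
\begin{enumerate}
\item[(a)] every component of $t\setminus Z$ is a small fragment, and there are at most $2r+1$ pieces;
\item[(b)] each node of $Z$ that is not a fork forms a large fragment together with the components directly below it;
\item[(c)] if $r\geq1$, the number $b$ of forks satisfies $2b+1\leq r$.
\end{enumerate}
In particular, (b) gives at least $r/2$ disjoint large fragments.
\end{lemma}

\begin{proof}
We process the nodes from the leaves upward and keep the following invariant. If a processed node $z$ is not in $Z$, its component in $t_z\setminus Z$ is a small fragment. This component is $t_z$ if $t_z$ avoids $Z$, and a context with its hole in $Z$ otherwise.

Consider the next node $z$. If both of its child subtrees meet $Z$, put $z$ in $Z$. Otherwise $z$ and the components of its children form a fragment, by the invariant. Put $z$ in $Z$ exactly when this fragment is large. This preserves the invariant and gives (b).

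Each component is rooted at the root of $t$ or at a child of an internal node in $Z$, which gives the count in (a). Finally, $Z$ is a forest under the ancestor relation, and in this forest every fork has at least two children. The forest thus has at least $b+1$ leaves, which gives (c).
\end{proof}

\subsection{Envelopes of Low Rank Tensors}

For a finite set $X$ and a subspace $V\subseteq\R^X$, define the \emph{envelope}
\[
F_V(u)=\max\{|g(u)|\ :\ g\in V,\ \|g\|_1\leq1\}.
\]
Recall that a mode-$j$ fiber of a tensor is obtained by fixing all indices but the $j$th.

\begin{lemma}\label{lem:env}
We have $\sum_uF_V(u)\leq\dim V$. If $h$ is a model on $X_1\times\cdots\times X_m$ whose mode-$j$ fibers lie in $V_j$ for each $j$, then $h(u_1,\dots,u_m)\leq\prod_jF_{V_j}(u_j)$.
\end{lemma}

\begin{proof}
Choose a basis $b_1,\dots,b_k$ of $V$ in the unit $\ell_1$ ball that maximizes the absolute value of the determinant, in any fixed coordinates on $V$~(an Auerbach basis). By Cramer's rule, every $g$ in this ball has coefficients in $[-1,1]$. Hence $F_V\leq\sum_i|b_i|$, which proves the first claim.

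Let $h'(u_2,\dots,u_m)=\sum_uh(u,u_2,\dots,u_m)$. Since $h\geq0$, this is the $\ell_1$ norm of a mode-1 fiber, so $h(u_1,\dots,u_m)\leq F_{V_1}(u_1)\,h'(u_2,\dots,u_m)$. The function $h'$ is a model whose fibers are sums of fibers of $h$. The second claim follows by induction.
\end{proof}

\section{Learning Grammars and Weighted Automata}\label{sec:ptas}

We now present the polynomial time scheme. We first show that grammars and automata are bounded by products of phrase weights, and then that these weights can be replaced by observed frequencies.

\subsection{Tiling Strings with Phrases}

A \emph{phrase} is a pair of strings $\phi=(u,v)$ with $1\leq|uv|\leq T$. Phrases $(\sigma,\lambda)$ with $\sigma\in\Sigma$ are called \emph{letters}. A string \emph{contains} $(u,v)$ if it has the form $w_1uw_2vw_3$. A string of length at most $T$ contains fewer than $(T+1)^4$ phrases.

A \emph{tiling} of $x$ is a derivation of $x$ with the rules
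\[
X\to\lambda,\qquad X\to uXvX\quad\text{for each phrase }(u,v).
\]
Every phrase used in a tiling of $x$ is contained in $x$. Tilings of $y$ and $y'$ combine into a tiling of $yy'$ with the same phrases. A tiling of $y$ extends to a tiling of $uyv$ by adding the phrase $(u,v)$.

In the next proposition, (i) says that the phrases are not too rare, (ii) says that they account for the probability of $x$, and (iii) says that only improbable strings need many of them. We set $M=(n(T+1))^6$.

\begin{proposition}\label{prop:tile}
Let $h$ be a model computed by a PCFG with $n$ nonterminals or by a WFA with $n$ states. There is a function $F\geq0$ on phrases, of total mass at most $M$, with the following property. For every $\theta\in(0,1)$ and every $x$ with $1\leq|x|\leq T$ and $h(x)>0$, there are an integer $r\geq0$ and a tiling of $x$ by at most $2r+1$ phrases $\phi_j$ such that:
\begin{enumerate}
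\item[(i)] each $\phi_j$ is a letter or satisfies $F(\phi_j)\geq\theta$;
\item[(ii)] $h(x)\leq2M^r\prod_jF(\phi_j)$;
\item[(iii)] $h(x)\leq2(M\sqrt\theta)^r$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a=n(T+1)$, so that $a\geq2$ and $M=a^6$.

\emph{Automata.} Let $V_k$ be the span of the $n^2$ functions $u\mapsto(\A^{u_1}\cdots\A^{u_k})_{ij}$ on $\Sigma^k$. Put $F(u,\lambda)=F_{V_{|u|}}(u)$, and $F(u,v)=0$ for $v\neq\lambda$. By Lemma~\ref{lem:env}, $F$ has mass at most $n^2T\leq M$, and $h(x)\leq\prod_jF(w_j,\lambda)$ for every factorization $x=w_1\cdots w_m$ into nonempty strings. Note also that $F\leq1$.

Repeatedly remove from $x$ the shortest nonempty prefix $w$ with $F(w,\lambda)<\theta$, as long as there is one. If $r$ prefixes are removed, then $h(x)\leq\theta^r$, which gives (iii). Now split the last letter off each of these prefixes and discard empty factors. With the remainder of $x$, this gives at most $2r+1$ factors that satisfy (i) and (ii).

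\emph{Grammars.} The weight of a fragment of a derivation is the product of the probabilities of the rules at its nodes. The yield of a subtree that derives $u$ is $(u,\lambda)$. The yield of a context is the pair of strings to the left and to the right of its hole. Let $F(\phi)$ be the total weight of all fragments with yield $\phi$, with any nonterminals at the root and at the hole.

To bound the mass of $F$, grow a random and possibly infinite tree from a nonterminal $A$. The weight of a fragment with root $A$ is the probability that the tree agrees with it. For distinct subtrees these events are disjoint. They are also disjoint for distinct contexts that have the same hole depth and the same length $|u|$ to the left of the hole. Indeed, two different nodes of equal depth have different numbers of letters to their left. The depth of the hole is at most $|uv|\leq T$. Hence
\[
\sum_\phi F(\phi)\leq n\bigl(1+T(T+1)\bigr)\leq a^2 .
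\]

Call a fragment small if its yield has $F\geq\theta$, and apply Lemma~\ref{lem:cut} to each derivation of $x$. The \emph{skeleton} of the derivation records, for each node of $Z$, its rule, its span in $x$ and the spans of its children. There are at most $\binom{T+1}{3}n^3+Tn\leq a^3$ possible records, and so at most $a^{3r}$ skeletons with $r$ records. Let $W$ denote the total weight of the derivations with a given skeleton. These totals sum to $h(x)$ and $\sum_{r\geq0}2^{-r-1}=1$, so some skeleton, with $r$ records say, satisfies
\begin{equation}\label{eq:skeleton}
h(x)\leq2^{r+1}a^{3r}W\leq2a^{4r}W .
\end{equation}

Fix this skeleton. It determines the yields $\phi_j$ of the pieces: each component starts at the span of $x$ or at a recorded child span, and its hole is the largest span of a node of $Z$ inside it, if there is one. These yields form a tiling of $x$, because internal nodes of $Z$ concatenate two strings and contexts wrap one. Property (i) holds by Lemma~\ref{lem:cut}(a). A derivation with this skeleton is determined by its pieces, and its weight is at most the product of their weights. Thus $W\leq\prod_jF(\phi_j)$, and (ii) follows from~\eqref{eq:skeleton}.

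Property (iii) is trivial for $r=0$. For $r\geq1$ we repeat the last argument with a coarser partition of the derivation. It consists of the large fragments of Lemma~\ref{lem:cut}(b), the forks, and at most $2b+1\leq r$ remaining components. The skeleton again determines all the yields. There are at least $r/2$ large fragments, each with $F<\theta$, and each remaining component has $F\leq a^2$. So $W\leq\theta^{r/2}a^{2r}$, and (iii) follows from~\eqref{eq:skeleton}.
\end{proof}

It matters that fragments are cut according to $F$ and not according to their own weights. In an ambiguous grammar, each single derivation of $x$ can be exponentially less probable than $x$.

\subsection{From Phrase Counts to a Grammar}

The function $F$ is unknown, but we can estimate $\mu(\phi)=\Pr_{x\sim p}[x\text{ contains }\phi]$. The key point is that phrases for which $\mu$ is much smaller than $F$ rarely occur in the data, whatever $p$ is. Given $\eps,\delta\in(0,1/2]$, we set
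\[
B=\ln\frac1\eps+T\ln(7dM),\qquad \eta=\frac{\eps}{2MB},\qquad \Lambda=\frac{9M}{\eta},\qquad \theta=\Lambda^{-8/\eps},\qquad \gamma=\min\Bigl(\eta\theta,\frac1d\Bigr).
\]

\begin{algorithm}[ht]
\caption{Learning a grammar from phrase counts}\label{alg:count}
\begin{algorithmic}[1]
\REQUIRE $N=\lceil 2\eps^{-2}\gamma^{-1}\ln(2M/(\gamma\delta))\rceil$ samples from $p$.
\STATE Let $\hat p(x)$ be the fraction of samples equal to $x$, and $\hat\mu(\phi)$ the fraction containing $\phi$.
\STATE Let $\pi$ be the distribution on phrases proportional to $\hat\mu(\phi)+\frac1d\mathbf 1[\phi\text{ is a letter}]$.
\STATE Return the PCFG $q$ with start symbol $X_0$ and the following rules and probabilities:
\[
X_0\to x\ \ [(1-\eps)\hat p(x)],\quad X_0\to X\ \ [\eps],\quad X\to uXvX\ \ [\tfrac13\pi(u,v)],\quad X\to\lambda\ \ [\tfrac23].
\]
\end{algorithmic}
\end{algorithm}

Each $X$ produces $2/3$ new copies of $X$ on average, so derivations terminate and $q$ is a probability distribution.

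\begin{theorem}\label{thm:ptas}
Let $p$ be any distribution on nonempty strings of length at most $T$. With probability at least $1-\delta$, the PCFG $q$ returned by Algorithm~\ref{alg:count} satisfies
\[
L(q)\leq(1+2\eps)\,L(h)+6\eps
\]
for every model $h$ computed by a PCFG with $n$ nonterminals or by a WFA with $n$ states. The number of samples, the running time and the size of $q$ are at most
\[
d\,(nT\log d/\eps)^{O(1/\eps)}\,\mathrm{polylog}(1/\delta).
\]
\end{theorem}

\begin{proof}
We have $\Lambda=(nT\log d/\eps)^{O(1)}$ and $1/\gamma\leq d+\Lambda^{1+8/\eps}$, and each sample contributes fewer than $(T+1)^4$ phrases. This gives the resource bounds.

At most $M/\gamma$ phrases have $\mu(\phi)\geq\gamma$, and at most $1/\gamma$ strings have $p(x)\geq\gamma$. By the Chernoff bound and a union bound, with probability at least $1-\delta$ all of them satisfy $\hat\mu(\phi)\geq(1-\eps)\mu(\phi)$ and $\hat p(x)\geq(1-\eps)p(x)$ respectively. We assume this event, which does not depend on $h$.

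A tiling with $m$ phrases uses the rule $X\to\lambda$ exactly $m+1$ times. Hence every tiling of $x$ gives
\begin{equation}\label{eq:tiling}
q(x)\geq\frac{2\eps}3\prod_j\frac29\pi(\phi_j).
\end{equation}
The normalizing constant of $\pi$ is at most $(T+1)^4\leq M$. Tiling $x$ by its letters therefore shows that $\ln(1/q(x))\leq B$ whenever $|x|\leq T$.

Fix $h$ with $L(h)<\infty$ and let $F$ be given by Proposition~\ref{prop:tile}. Call $x$ \emph{bad} if $p(x)<\eta h(x)$, or if $x$ contains a phrase with $\mu(\phi)<\eta F(\phi)$. Summing over these strings and phrases gives
\[
\Pr_{x\sim p}[x\text{ is bad}]\leq\eta+\eta M\leq\eps/B .
\]
Let $x$ be a string in the support of $p$ that is not bad. There are two cases.

Suppose first that $h(x)\geq\theta$. Then $p(x)\geq\eta\theta\geq\gamma$, so $q(x)\geq(1-\eps)^2p(x)$. Using $\ln y\leq y-1$, we get
\begin{equation}\label{eq:common}
\ln\frac1{q(x)}\leq\ln\frac1{p(x)}+4\eps\leq\ln\frac1{h(x)}+\frac{h(x)}{p(x)}-1+4\eps .
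\end{equation}

Suppose now that $h(x)<\theta$, and take the tiling of Proposition~\ref{prop:tile}. Each of its phrases has $\mu\geq\eta F$. If $\mu(\phi_j)\geq\gamma$, then $\hat\mu(\phi_j)\geq\mu(\phi_j)/2$. Otherwise $F(\phi_j)<\theta$, so $\phi_j$ is a letter by (i), and $1/d\geq\mu(\phi_j)$. In both cases $\pi(\phi_j)\geq\eta F(\phi_j)/(2M)$, that is, $\frac29\pi(\phi_j)\geq F(\phi_j)/\Lambda$. By~\eqref{eq:tiling}, (ii) and $\Lambda\geq\max(M,3/\eps)$,
\[
q(x)\geq\frac\eps3\,\Lambda^{-(2r+1)}M^{-r}h(x)\geq\Lambda^{-(3r+2)}h(x).
\]
Since $M\sqrt\theta\leq\Lambda^{-3/\eps}$, property (iii) gives $3r\ln\Lambda\leq\eps\ln(1/h(x))+1$. Since $h(x)<\theta$, we also have $2\ln\Lambda+2\leq8\ln\Lambda\leq\eps\ln(1/h(x))$. Therefore
\begin{equation}\label{eq:rare}
\ln\frac1{q(x)}\leq(1+2\eps)\ln\frac1{h(x)}-1 .
\end{equation}

Bad strings have $\ln(1/q(x))\leq B\leq2B-1$. Combining this with~\eqref{eq:common} and~\eqref{eq:rare}, every $x$ in the support of $p$ satisfies
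\[
\ln\frac1{q(x)}\leq(1+2\eps)\ln\frac1{h(x)}+\frac{h(x)}{p(x)}-1+4\eps+2B\cdot\mathbf 1[x\text{ is bad}].
\]
We take expectations and use $\E_p[h/p]\leq1$ to conclude.
\end{proof}

Replacing $\eps$ by $\eps/6$ gives the bound announced in the abstract. When the data do come from a grammar or an automaton of the class, it says that the Kullback--Leibler divergence $L(q)-L(p)$ is at most $\eps$ times the entropy of $p$, plus $\eps$. For fixed $\eps$, the cost is nearly linear in the size of the alphabet.

\section{Learning Circuits and Tensor Networks of Unknown Structure}\label{sec:unknown}

In this section, $p$ is any distribution on $\Sigma^T$ with $T\geq2$, and the order of the positions need not be related to the structure of the model. We first isolate a property shared by circuits and tensor networks. We then give one algorithm that competes with all models having this property.

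\subsection{Local Models}

\begin{definition}
A model $h$ on $\Sigma^T$ is \emph{$(\ell,m,K,R)$-local} if there is a dictionary of at most $K$ pairs $(S,f)$, where $|S|\leq\ell$ and $f$ is a model on $\Sigma^S$, with the following property. For each $x$ with $h(x)>0$, there are at most $m$ pairs $(S_j,f_j)$ in the dictionary such that the $S_j$ partition $[T]$ and
\[
h(x)\leq e^R\prod_jf_j(x_{S_j}).
\]
\end{definition}

The partition is allowed to depend on $x$.

\begin{proposition}\label{prop:local}
Let $s\geq T$, and let $h$ be a probabilistic circuit of size $s$ or a tree tensor network of rank $s$. For every integer $\ell\geq1$, the model $h$ is $(\ell,m,s^2,2m\ln s)$-local with $m=4T/\ell+1$.
\end{proposition}

\begin{proof}
In a tree with $T$ leaves, call a fragment small if it contains at most $\ell$ of them. Lemma~\ref{lem:cut} gives $r/2$ disjoint large fragments, so $r\leq2T/\ell$. The leaf sets of the pieces partition $[T]$ into at most $m$ sets of size at most $\ell$.

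\emph{Tensor networks.} Apply this to the tree of the network. The leaf set of a context is $S=U\setminus U'$, where $U'\subset U$ are the leaf sets of two subtrees. The functions of $x_U$ obtained from $h$ by fixing the other positions span a space of dimension at most $s$. Each element of a basis of this space can be written $\sum_{j\leq s}b_j(x_{U'})c_{j}(x_S)$, by the rank condition at $U'$. So the fibers of $h$ along $S$ lie in a space $V_S$ of dimension at most $s^2$. The same is clearly true for the leaf set of a subtree. By Lemma~\ref{lem:env}, the at most $T$ pairs $(S,F_{V_S}/s^2)$ form a suitable dictionary.

\emph{Circuits.} One samples from a circuit by following one random child at each sum node and both children at each product node. The product nodes and leaves that are visited form a binary tree with $T$ leaves. Thus $h(x)$ is a sum over such trees of a product of factors. There is one factor for the choice of the root, one at each internal node for the choice of its two children, and a factor $h_\nu(x_{S_\nu})$ at each leaf $\nu$.

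The subtrees with root $\nu$ have total weight $h_\nu(x_{S_\nu})$. Let $f_{\nu,\nu'}(x_{S_\nu\setminus S_{\nu'}})$ be the total weight of the contexts with root $\nu$ and hole $\nu'$. The mass of $f_{\nu,\nu'}$ is the probability of visiting $\nu'$ when sampling from $\nu$, since no node is visited twice. It is therefore at most one. Our dictionary consists of those $h_\nu$ and $f_{\nu,\nu'}$ that involve at most $\ell$ positions.

Apply Lemma~\ref{lem:cut} to every tree. Let its skeleton record the circuit nodes found at the root, at the nodes of $Z$ and at their children. There are at most $s(s^3+1)^{2T/\ell}\leq s^{2m}$ skeletons. A skeleton determines the root and the hole of every piece, by inclusion of scopes. All factors outside the pieces are at most one. So the trees with a given skeleton contribute at most $\prod_jf_j(x_{S_j})$ to $h(x)$, where the $(S_j,f_j)$ are the corresponding dictionary entries. It remains to take the skeleton with the largest contribution.
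\end{proof}

\subsection{Boosting an Autoregressive Model}

Let $q$ be a strictly positive distribution on $\Sigma^T$, and write $q_i(x)=q(x_i\mid x_1\cdots x_{i-1})$. For any partition of the positions into sets $S_j$, we have
\begin{equation}\label{eq:split}
q(x)=\prod_j\ \prod_{i\in S_j}q_i(x).
\end{equation}
To compete with a local model, it is thus enough that $\prod_{i\in S}q_i(x)$ be rarely much smaller than $f(x_S)$, for each dictionary entry separately. This condition does not mention partitions, and we can test it for all small sets $S$. The following lemma shows how to act on a violation without losing the ability to evaluate and sample from $q$.

\begin{lemma}\label{lem:update}
Let $g$ be a strictly positive distribution on $\Sigma^S$ and let $0<\alpha\leq1/4$. For $0\leq k\leq T$, define
\[
\rho_k(x)=\prod_{i\in S,\ i\leq k}\frac{g(x_i\mid x_{S\cap[i-1]})}{q_i(x)},
\qquad\text{so that}\qquad
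\rho_T(x)=\frac{g(x_S)}{\prod_{i\in S}q_i(x)} .
\]
Then $q'=q\cdot(1-\alpha+\alpha\rho_T)$ is a strictly positive distribution with conditionals
\begin{equation}\label{eq:update}
q'_i(x)=q_i(x)\,\frac{1-\alpha+\alpha\rho_i(x)}{1-\alpha+\alpha\rho_{i-1}(x)} .
\end{equation}
If $\Pr_{x\sim p}[\rho_T(x)\geq8/\alpha]\geq\alpha$, then $L(q')\leq L(q)-2\alpha/3$.
\end{lemma}

\begin{proof}
The function $\rho_i$ depends only on $x_1,\dots,x_i$, and $\sum_{x_i}q_i\rho_i=\rho_{i-1}$ whether or not $i\in S$. So the right-hand side of~\eqref{eq:update} sums to one over $x_i$. The product of these expressions telescopes to $q'$.

The quantity $\ln(1-\alpha+\alpha\rho_T)$ is always at least $\ln(1-\alpha)\geq-4\alpha/3$. It is at least $\ln8>2$ when $\rho_T\geq8/\alpha$. Its expectation, which equals $L(q)-L(q')$, is therefore at least $2\alpha-4\alpha/3$.
\end{proof}

Formula~\eqref{eq:update} uses the conditionals of $q$ only along the same string $x$. Successive updates therefore add up in cost, like the layers of a network, although the result is a mixture with exponentially many components.

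Algorithm~\ref{alg:boost} repeats this update until no violation is left. We write $p_S$ for the marginal of $p$ on $S$. The estimates in each round are empirical means over a fresh sample.

\begin{algorithm}[ht]
\caption{Learning without structure}\label{alg:boost}
\begin{algorithmic}[1]
\REQUIRE Samples from $p$, an integer $\ell\leq T$ and $\alpha\in(0,1/4]$.
\STATE For each $S$ with $|S|\leq\ell$, compute $\hat p_S$ with every entry within $d^{-\ell}$ of $p_S$. Let $g_S$ be the distribution proportional to $\hat p_S+2d^{-\ell}$.
\STATE Let $q$ be the uniform distribution on $\Sigma^T$.
\STATE\label{line:test} For each $S$ with $|S|\leq\ell$, estimate $\Pr_{x\sim p}\bigl[g_S(x_S)\geq\frac8\alpha\prod_{i\in S}q_i(x)\bigr]$ to within $\alpha$.
\STATE If some estimate is at least $2\alpha$, update $q$ by~\eqref{eq:update} with one such $S$ and $g=g_S$, and go to line~\ref{line:test}.
\STATE Return $\bar q=\frac12(q+d^{-T})$.
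\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:boost}
Let $p$ be any distribution on $\Sigma^T$. With probability at least $1-\delta$, Algorithm~\ref{alg:boost} returns a distribution $\bar q$ such that, for every $(\ell,m,K,R)$-local model $h$,
\[
L(\bar q)\leq L(h)+R+m\ln\frac{32}{\alpha^2}+4\alpha KT\ln d+\ln2 .
\]
It uses $\mathrm{poly}(T,d^\ell,1/\alpha,\log(1/\delta))$ samples, and $T^\ell$ times such a polynomial number of arithmetic operations. One can evaluate $\bar q$ and sample from it in $\mathrm{poly}(T,d^\ell,1/\alpha)$ operations.
\end{theorem}

\begin{proof}
The loss starts at $T\ln d$ and is nonnegative. As long as the estimates are accurate, Lemma~\ref{lem:update} shows that each update lowers it by at least $2\alpha/3$. So there are at most $3T\ln d/(2\alpha)$ updates, and we may stop the algorithm if it exceeds this number. Hoeffding's inequality and a union bound over all estimates give the stated resources. We now assume that all estimates are accurate.

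The function $\hat p_S+2d^{-\ell}$ is at least $p_S$ and has mass at most $4$, so $g_S\geq p_S/4$. Let $q$ be the distribution in the last round, and fix a dictionary entry $(S,f)$ of $h$. Since $f$ has mass at most one, and since the algorithm has stopped,
\[
\Pr_{x\sim p}\bigl[p_S(x_S)<\alpha f(x_S)\bigr]\leq\alpha,
\qquad
\Pr_{x\sim p}\Bigl[g_S(x_S)\geq\frac8\alpha\prod_{i\in S}q_i(x)\Bigr]\leq3\alpha .
\]
Outside an event of probability at most $4\alpha K$, all entries of the dictionary therefore satisfy
\[
f(x_S)\leq\frac{32}{\alpha^2}\prod_{i\in S}q_i(x).
\]
For such an $x$, we multiply these inequalities over its partition and use~\eqref{eq:split} to obtain
\[
h(x)\leq e^R(32/\alpha^2)^m q(x)\leq2e^R(32/\alpha^2)^m\bar q(x).
\]
For the remaining $x$, we have $\ln(1/\bar q(x))\leq T\ln d+\ln2$ and $\ln(1/h(x))\geq0$. Taking expectations proves the theorem.
\end{proof}

\begin{corollary}\label{cor:circuits}
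Let $s\geq T$ and $\eps,\delta\in(0,1/2]$. There are an integer $\ell=O\bigl(\eps^{-1}\log(s\log d/\eps)\bigr)$ and an algorithm that takes $d^{O(\ell)}\,\mathrm{polylog}(1/\delta)$ samples from any distribution $p$ on $\Sigma^T$, performs $(Td)^{O(\ell)}\,\mathrm{polylog}(1/\delta)$ operations, and with probability at least $1-\delta$ returns $\bar q$ such that
\[
L(\bar q)\leq L(h)+\eps T
\]
for every probabilistic circuit $h$ of size at most $s$ and every tree tensor network $h$ of rank at most $s$. Evaluating $\bar q$ and sampling from it take $d^{O(\ell)}$ operations.
\end{corollary}

\begin{proof}
Let $\alpha=\eps/(8s^2\ln d)$ and $\ell=\lceil20\eps^{-1}\ln(8s/\alpha)\rceil$. Both $T$ and $1/\alpha$ are at most $2^\ell$. If $\ell\leq T$, we combine Proposition~\ref{prop:local} with Theorem~\ref{thm:boost}. Here $m\leq5T/\ell$, so the excess loss is at most
\[
2m\ln(8s/\alpha)+4\alpha s^2T\ln d\leq\eps T/2+\eps T/2 .
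\]
If $\ell>T$, we estimate every $p(x)$ to within $\xi=\eps d^{-T}/2$, add $\xi$ to each estimate and normalize. This gives $\bar q\geq p/(1+\eps)$, so $L(\bar q)\leq L(p)+\eps\leq L(h)+\eps$.
\end{proof}

For fixed $d$ and $\eps$, the number of samples and the size of the learned model are polynomial in $s$. Only the search over the sets $S$ is quasi-polynomial.

The numbers in Algorithm~\ref{alg:boost} can also be kept short. Let $1/\zeta=\lceil6T/\alpha\rceil$. After each update, round $(1-\zeta)q'_i$ up to multiples of $\zeta/d$ and give the remaining mass to one letter. This raises the loss by at most $2\zeta T\leq\alpha/3$, so the bound on the number of updates at most doubles.

\section{Lower Bounds}\label{sec:lower}

In this section, we show that the exponents in Theorem~\ref{thm:ptas} and Corollary~\ref{cor:circuits} cannot be improved by \emph{statistical query} algorithms~\cite{kearns}. Such an algorithm accesses $p$ only by choosing functions $\psi$ with values in $[-1,1]$ and receiving $\E_p\psi$ up to an error $\tau$, its tolerance.

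Algorithm~\ref{alg:boost} has this form. Algorithm~\ref{alg:count} can be put in this form, because its analysis only needs underestimates of $\mu$ and $p$ that are accurate on values above $\gamma$. The phrases concerned can be found one letter at a time, since deleting the last letter of $u$ or $v$ cannot decrease $\mu(u,v)$. The strings concerned are among them, since $p(x)\leq\mu(x,\lambda)$.

Our hard instances are uniform distributions on affine subspaces of $\F_2^T$.

\begin{lemma}\label{lem:sq}
Let $W$ be a random subspace of $\F_2^T$ with $\Pr[w\in W]\leq\beta$ for all $w\neq0$. Let $z$ be uniform and independent of $W$, and let $p$ be uniform on $z+W^\perp$. Consider an algorithm that makes $Q$ queries of tolerance $\tau$, where $Q/\tau^2\leq1/(4\beta)$. For a suitable choice of valid answers, its output satisfies $L(q)\geq T\ln2-2$ with probability at least $1/2$.
\end{lemma}

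\begin{proof}
Fix the random bits of the algorithm and answer each query by its mean under the uniform distribution. The queries and the output $q$ are then independent of $p$. In terms of Fourier coefficients, the error of the answer to $\psi$ is
\[
\sum_{w\in W\setminus\{0\}}(-1)^{w\cdot z}\hat\psi(w).
\]
Its second moment is $\sum_{w\neq0}\Pr[w\in W]\,\hat\psi(w)^2\leq\beta$. By Chebyshev's inequality, all answers are valid with probability at least $3/4$.

The average of $p$ over $z$ is uniform, and $\max(0,\ln y)\leq y/e$. So the random variable $\E_{x\sim p}\max(0,\ln(2^Tq(x)))$ has mean at most $1/e$. With probability at least $3/4$ it is below $2$, and then $L(q)\geq T\ln2-2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d=2$ and $0<\eps\leq1/100$. Let $k\geq\log(1/\eps)$ be an integer and $\ell=\lfloor k/(2\eps)\rfloor$. Consider an algorithm that makes $Q$ statistical queries of tolerance $\tau$ and succeeds with probability at least $2/3$.
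\begin{enumerate}
\item[(a)] Let $T=\ell$ and $n=T2^k+2$. If the algorithm achieves $L(q)\leq(1+\eps)L(p)+\eps$ for every $p$ on $\Sigma^T$ computed by a PCFG with $n$ nonterminals, then
\[
Q/\tau^2\geq2^{\ell-k-2}=(nT/\eps)^{\Omega(1/\eps)} .
\]
The same holds for WFA with $n$ states.
\item[(b)] Let $T=\ell2^k$ and $s=T^2$. If the algorithm achieves $L(q)\leq L(p)+\eps T$ for every $p$ on $\Sigma^T$ computed by a probabilistic circuit of size at most $s$, then
\[
Q/\tau^2\geq2^{k\ell/4-2}=T^{\Omega(\eps^{-1}\log(s/\eps))} .
\]
The same holds for tree tensor networks of rank at most $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $k\geq7$ and $50k\leq\ell\leq4^k$. In both parts, all size parameters and $1/\eps$ are therefore $2^{O(k)}$, which justifies the asymptotic forms of the bounds.

(a) Let $W$ be a uniformly random subspace of dimension $k$, so that we may take $\beta=2^{k-T}$. The distribution $p$ can be generated from left to right by remembering the position and the partial sums of $k$ parity checks. It is thus computed by a PCFG with $n$ nonterminals and by a WFA with $n$ states. Since $L(p)=(T-k)\ln2$ and $\eps T\leq k/2$,
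\[
(1+\eps)L(p)+\eps\leq(T-k/2)\ln2+\eps<T\ln2-2 .
\]
The claim follows from Lemma~\ref{lem:sq}.

(b) There is a subspace $C\subseteq\F_2^\ell$ of dimension $k$ whose nonzero words all have weight in $[\ell/4,3\ell/4]$. Indeed, a random generator matrix fails with probability at most $2^{k+1}e^{-\ell/8}<1$. Let $W$ be the direct sum of $2^k$ copies of $C$, with the $T$ coordinates permuted uniformly at random. Then $p$ is a product of $2^k$ distributions of the kind used in (a). With one sum node and two product nodes for each position and each value of the partial sums, it has a circuit of size at most $3T2^k+2T+2^k\leq s$. It is also a tensor train of rank at most $2^k$ in the hidden order.

Every nonzero word of $W$ has a weight $t\in[\ell/4,3T/4]$, and it is nonzero on at most $4t/\ell$ copies of $C$. There are $4^k$ ways to choose a copy and a word in it, so $W$ has at most $(4^k)^{4t/\ell}\leq1.12^t$ words of weight $t$. For a fixed $w$ of weight $t$, this gives
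\[
\Pr[w\in W]\leq1.12^t\Big/\binom Tt\leq(1.12\,t/T)^t .
\]
The logarithm of the right-hand side is convex in $t$, so its maximum is attained at an end of the range. The two values there are $(0.28\cdot2^{-k})^{\ell/4}$ and $0.84^{3T/4}$, and both are at most $\beta=2^{-k\ell/4}$.

Finally, $W$ has dimension $D=k2^k\geq2\eps T$. Hence
\[
L(p)+\eps T\leq(T-D)\ln2+D/2<T\ln2-2 ,
\]
and the claim follows from Lemma~\ref{lem:sq}.
\end{proof}

For statistical query algorithms and small constant $\eps$, grammars therefore have polynomial complexity, while a hidden variable order already forces quasi-polynomial complexity. The theorem says nothing about other algorithms, and these particular instances can be solved by Gaussian elimination. For general algorithms, conditional evidence that an exponential dependence on $1/\eps$ is needed is given in~\cite{sklv}.

\section{Conclusion and Future Directions}

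We showed that the cross-entropy of the best grammar or weighted automaton can be matched to any fixed relative accuracy in polynomial time, from raw samples of an arbitrary distribution. We also showed that probabilistic circuits and tree tensor networks can be matched to any fixed accuracy per variable in quasi-polynomial time, without finding their structure. Neither result needs the model to be identifiable or well conditioned.

Several questions remain. The first is whether the time for grammars can be reduced to $(n\log d/\eps)^{O(1/\eps)}\mathrm{poly}(T,d)$, which would require locating long-range dependencies without paying $\log T$ for each phrase. The second is whether circuits of unknown structure admit a relative guarantee like that of Theorem~\ref{thm:ptas}, and whether the learned model can itself be a circuit. Lastly, our arguments handle negative weights on a fixed tree and nonnegative weights on a varying tree, but not both at once. Context-free grammars with real weights, which are the linear tree-structured networks summed over all parses, are the natural next case.

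\end{document}
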